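\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{claim}[definition]{Claim}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{calculation}[definition]{Calculation}
\newenvironment{subproof}{\renewcommand{\qedsymbol}{$\blacksquare$}\begin{proof}}{\end{proof}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
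\newcommand{\BetaD}{\mathrm{Beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which Mixing Distributions Learn Diverse Features?\\ A Threshold for Mixup on Multi-View Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixup trains a model on convex combinations of examples and labels. Chidambaram, Wang, Wu, and Ge showed that if the mixing weight is exactly $1/2$ and each class has two features with mirrored strengths, then a 2-layer convolutional network learns both features. They left general mixing distributions open. We show that the outcome is governed by a comparison between the spread of the mixing weight and the spread $\nu$ of the feature strengths. If the former is at most a small multiple of $\nu$, gradient descent learns every feature of every class. This holds for any fixed number of features per class, also when their strengths are independent, and from a nearly optimal number of samples. With a small weight decay it remains true forever. The condition is sharp up to a constant factor: on a family of mirrored distributions, $\BetaD(\alpha,\alpha)$ mixing with $\alpha\ge1$ switches from failure to success at $\alpha=\Theta(\nu^{-2})$. Our networks are narrower than those of the earlier work, and they use either a larger initialization or one large first step.
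\end{abstract}

\section{Introduction}
Mixup \citep{zhang} augments a dataset with points $\lambda x_i+(1-\lambda)x_j$, whose labels are mixed in the same proportion. Its only hyperparameter is the distribution $\D_\lambda$ of $\lambda$, usually a symmetric Beta distribution.

One explanation of its success is that it makes a network learn more features. In the multi-view model of \citet{az}, each class has several features, any one of which determines the label, and empirical risk minimization (ERM) tends to pick up only one. \citet{cwwg} proved that \emph{Midpoint Mixup}, where $\lambda=1/2$ always, learns both of two features whose strengths are symmetrically distributed and have a constant sum. They asked how the optimization analysis could be extended to more general $\D_\lambda$.

In this paper we give such an extension and find its limit. Randomness in the feature strengths pushes an unlearned feature up, and randomness in $\lambda$ pushes it down. Which effect wins depends on which of the two spreads is larger.

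\subsection{Main Contributions}
Our main result, Theorem~\ref{thm:pos}, goes beyond the Midpoint Mixup theorem of \citet{cwwg} in the following ways. Here $k$ is the number of classes.
\begin{enumerate}
\item \textbf{Mixing distributions.} It covers every $\D_\lambda$ with $\E|\lambda-1/2|\le\nu/C_1$, where $\nu$ measures the spread of the feature strengths. This includes $\BetaD(\alpha,\alpha)$ for all $\alpha$ above a constant independent of $k$.
\item \textbf{Data.} It allows any fixed number of features per class and needs no symmetry. The strengths may be independent, so dependence between features is not needed for Mixup to help.
\item \textbf{Resources.} It needs only $\omega(k\log k)$ samples, $O(\log^3k)$ neurons per class, and $\widetilde O(k^2)$ iterations. With Xavier initialization, dimension $\widetilde O(k^{7/6})$ suffices in place of $\Omega(k^{20})$.
\item \textbf{Duration.} With a small weight decay, every feature stays learned at all later iterations.
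\end{enumerate}
Theorem~\ref{thm:neg} shows that the condition in item 1 has the right order, and that ERM fails in our regime with or without weight decay. It follows that the point mass at $1/2$ is the only mixing distribution on $(0,1)$ that succeeds on all of our data distributions.

Our data model contains the earlier one, provided its coefficient laws do not degenerate as $k$ grows. Our training hyperparameters are different, however. We do not treat width $\Theta(k)$, and without weight decay our guarantee lasts for a specific polynomial time rather than for every polynomial time.

\subsection{Related Work}
\textbf{Mixup.} The closest work is \citet{cwwg}. From it we take the setting and the idea of exploiting the monotonicity of the softmax residual in the feature strengths. Its authors remark that more features could be handled, but prove the case of two. \citet{zou} analyze a fixed $\lambda\in(1/2,1)$ for binary classification with quadratic activations. There a rare feature is learned by sharing a patch with a common one, which is a different mechanism from ours. \citet{cg} allow general symmetric $\D_\lambda$ and show that Mixup favors low-variance features, but their feature learning results concern minimizers over linear models. \citet{li} model Mixup as a rescaling of features and obtain robustness. We know of no earlier result that determines, from the training dynamics of a network, which random mixing weights lead to all views being learned.

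\textbf{Feature Learning.} The activation function, and the method of comparing growth from initialization through a power-type recursion, are due to \citet{az}. \citet{shen} study other augmentations in a related model. \citet{oh} analyze CutMix by writing its loss as a convex function of reparameterized weights. We use a similar device. In our case it is approximate, and it does not by itself exclude stationary points at which a feature is missing.

\section{Background on Mixup}
Let $(x_i,y_i)_{i\in[N]}$ be a dataset with labels in $[k]$, let $g$ be a model with $k$ outputs, and let $\phi$ be the softmax. Writing $z=\lambda x_i+(1-\lambda)x_j$, the Mixup cross-entropy is
\begin{equation}
J_M(g)=-\E_{i,j,\lambda}\big[\lambda\log\phi^{y_i}(g(z))+(1-\lambda)\log\phi^{y_j}(g(z))\big],
\end{equation}
where $i,j$ are independent and uniform on $[N]$ and $\lambda\sim\D_\lambda$. Replacing $\lambda$ by $1-\lambda$ does not change $J_M$, so we assume that $\D_\lambda$ is symmetric about $1/2$. ERM is the case $\lambda\in\{0,1\}$. We measure the spread of $\D_\lambda$ by
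\[
\Delta=\E|\lambda-\tfrac12|,\qquad \Delta_-=\E\big[\lambda^2(1-\lambda)^2|\lambda-\tfrac12|\big].
\]

\section{Motivating the Threshold: The Linear Regime}\label{sec:lin}
Each class will have $L\ge2$ features, or \emph{views}. View $\ell$ occupies $C_P$ patches, with coefficients $\beta_{\ell,p}\in[\delta_1,\delta_2]$, where $\delta_1>0$. Its strength is $B_\ell=\sum_p\beta_{\ell,p}$, and $B=(B_1,\dots,B_L)$.

\begin{definition}[Regular Coefficients]\label{def:reg}
Let $\nu,p_0\in(0,1]$. The law of $\beta$ is \emph{$(\nu,p_0)$-regular} if it satisfies the following conditions, in which $c$ ranges over the nonzero vectors of $\R_{\ge0}^L$.
\begin{itemize}
\item[(R1)] If $c_\ell=0$, then $\Cov\big(f_1(\beta_{\ell,p}),f_2(\ip cB)\big)\le0$ for all $p$ and all nondecreasing $f_1,f_2$.
\item[(R2)] If $c$ has a zero entry, then $\Prob\big(u\le\ip cB\le(1+\nu)u\big)\le3/4$ for all $u>0$.
\item[(R3)] Either (a) $\sum_\ell B_\ell$ is almost surely constant, or (b) $\Prob\big(|\ip cB-u|\le\nu u/10\big)\ge p_0$ for all $c$ and all $u$ between the extreme values of $\ip cB$ on the support.
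\end{itemize}
\end{definition}

Three examples are:
\begin{itemize}
\item mirrored coefficients $\beta_{2,p}=\text{const}-\beta_{1,p}$ with the $\beta_{1,p}$ i.i.d.\ and atomless, as in \citet{cwwg} but without symmetry;
\item independent atomless coefficients whose supports are intervals;
\item shifted Dirichlet coefficients, which satisfy (R1) because they are negatively associated \citep{jp}.
\end{itemize}
In each case compactness gives (R2) for some $\nu$. In the second case it also gives (R3b) for some $p_0$.

Suppose for now that class $y$ responds linearly to its own views, with weights $c_y\in\R^L_{\ge0}$, and to nothing else. Point $i$ then has score $F_i=\ip{c_{y_i}}{B_i}$, and for large $k$ the Mixup loss is close to the convex function
\begin{equation}
\Lc(c)=\E_{i,j,\lambda}\big[\log(e^{\lambda F_i}+e^{(1-\lambda)F_j}+k)-\lambda^2F_i-(1-\lambda)^2F_j\big].
\end{equation}
Its derivative in $F_i$ is $-R(F_i)/N$, where the \emph{residual} $R$ is
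\begin{equation}
R(u)=2\,\E_{j,\lambda}\big[\lambda\big(\lambda-\varphi(\lambda,u,F_j)\big)\big],\qquad
\varphi(\lambda,u,u')=\frac{e^{\lambda u}}{e^{\lambda u}+e^{(1-\lambda)u'}+k}.
\end{equation}
The function $R$ is nonincreasing, 1-Lipschitz, and bounded by 1 in absolute value. The next lemma shows that a missing view correlates positively with it, unless the class would gain by shrinking its weights.

\begin{lemma}[Gradient on a Missing View]\label{lem:key}
Let $\beta$ be $(\nu,p_0)$-regular, and let $F=\ip cB$ with $c\ge0$ nonzero and $c_\ell=0$. Let $R$ be continuous and nonincreasing, with $\E[R(F)F]\ge-\delta\,\E F$ for some $\delta\ge0$. Then for $Y=\sum_pf(\beta_{\ell,p})$ with $f\ge0$ nondecreasing,
\[
\E[R(F)Y]\ge\Big(\frac{\nu\delta_1}{48\delta_2}\,\E|R(F)|-2\delta\Big)\E Y .
\]
\end{lemma}
\textbf{Proof Sketch.} Without view $\ell$ the score $F$ must fluctuate, so $R(F)$ and $F$ are negatively correlated. This forces $\E R(F)$ to be positive, and (R1) transfers the positivity to $Y$. The full proof is in Appendix~\ref{app:aux}.

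In the network, a neuron that has learned a view weights the error $\lambda-\varphi$ by $\lambda$, whereas a neuron that is still small weights it by $\lambda^8$. The second weighting favors large $\lambda$, where the model is overconfident. This changes the gradient by $O(\Delta)$, against a gain of order $\nu$ from Lemma~\ref{lem:key}. The next section turns this comparison into theorems.

\section{Analyzing Mixup Training Dynamics on General Multi-View Data}
\subsection{General Multi-View Data Setup}

\begin{definition}[Data Distribution]\label{def:data}
Let $v_{y,\ell}\in\R^d$, for $y\in[k]$ and $\ell\in[L]$, be orthonormal. A point $x=(x^{(1)},\dots,x^{(P)})$ with $P=O(k^2)$ patches and its label are generated as follows.
\begin{enumerate}
\item Draw $y$ uniformly from $[k]$. Draw $\beta$ from a $(\nu,p_0)$-regular law, which may depend on $y$.
\item Put the \emph{signal patches} $\beta_{\ell,p}v_{y,\ell}$ at distinct positions, chosen by any rule.
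\item Fill each other position with a \emph{noise patch}: any linear combination of feature vectors whose coefficients have $\ell_1$ norm $O(k^{-3/2})$.
\end{enumerate}
\end{definition}

The training set consists of $N$ independent draws. Two training points \emph{collide} if at some position they carry signal patches of two different feature vectors. Let $\pi\le1$ be the largest fraction of colliding pairs between two classes, which may be equal. If each feature has its own positions then $\pi=0$. If positions are uniformly random, $P=\Theta(k^2)$ and $N\ge k^{3/2}$, a Chernoff bound gives $\pi\le k^{-1/4}$ with high probability.

\begin{definition}[2-Layer Network]
Let $\sigma$ be the smoothed ReLU with $\sigma(0)=0$ and $\sigma'(u)=\min\{1,(u_+/\rho)^7\}$. The network is
\[
g^y(x)=\sum_{r\in[m]}\sum_{p\in[P]}\sigma\big(\ip{w_{y,r}}{x^{(p)}}\big).
\]
We draw $w^{(0)}_{y,r}\sim\mathcal N(0,\sigma_0^2I_d)$ independently and run full-batch gradient descent with step size $\eta$ on $J_M+\frac{\mu}{2k}\sum_{y,r}\|w_{y,r}\|^2$.
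\end{definition}

\begin{assumption}[Choice of Hyperparameters]\label{as}
The quantities $L,C_P,\delta_1,\delta_2,\nu,p_0$ and $\D_\lambda$ are fixed, $k$ is sufficiently large, and $N/(k\log k)\to\infty$. For a parameter $\tau$,
\begin{gather*}
m\ge\log^3k,\qquad m^{120}\le\tau\le k^{1/50},\qquad \Omega(1/k)\le\rho\le k^{-1/2},\\
\sigma_0=(\rho^7/\tau)^{1/6},\qquad \eta\le1/(km^2),\qquad 0\le\mu\le1/\tau .
\end{gather*}
Finally, $\pi\le k\rho^{5/4}$. Bounds on $\pi$ are required to hold with probability $1-O(1/k)$.
\end{assumption}

We call iteration $t$ \emph{admissible} if $\min\{\eta t/k,\,1/\mu\}\le k^{1/30}$. If $\mu\ge k^{-1/30}$, every iteration is admissible.

\textbf{Discussion of Hyperparameter Choices.} The exponents are not optimized. For $\rho\ge k^{-4/5}$ the condition on $\pi$ is vacuous, so patch positions are arbitrary. The value $\rho=1/k$ used by \citet{cwwg} is allowed when $\pi\le k^{-1/4}$. Both $m$ and $\tau$ may be polylogarithmic. With $\rho=k^{-1/2}$, our initialization is then Xavier initialization in dimension $d=\widetilde\Theta(k^{7/6})$. Proposition~\ref{prop:xav} handles Xavier initialization in larger dimensions. The sample size is nearly optimal, since $\Omega(k\log k)$ samples are needed to see every class.

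\subsection{Main Results}
\begin{definition}[Feature Learning]\label{def:learn}
For a class $y$ point $x$, let $x'$ be $x$ with the signal patches of all views other than $\ell$ set to zero. The feature $v_{y,\ell}$ is \emph{learned with margin $M$} if $g^y(x')\ge\max_{s\ne y}g^s(x')+M$ for every such $x$ in the support. It is \emph{ignored} if all outputs $g^s(x')$ are $o(1)$, so that $\phi^y(g(x'))=(1+o(1))/k$.
\end{definition}

We begin with the negative result. For $\nu\le1/2$, the \emph{mirrored model of width $\nu$} has $L=2$, $C_P=1$, $\beta_1$ uniform on $[1-\nu,1+\nu]$, and $\beta_2=2-\beta_1$. This law is allowed by \citet{cwwg}, and it is $(\nu,1)$-regular with $\delta_1=1/2$ and $\delta_2=3/2$.

\begin{theorem}\label{thm:neg}
There is a universal constant $C_0$ with the following property. Consider the mirrored model of width $\nu$ under Assumption~\ref{as}, with $\pi\le k^{-1/4}$. Suppose that $\Delta_-\ge C_0\nu$, or that we train by ERM. Then with probability $1-O(1/k)$, each of $(1-o(1))k$ classes has a feature that is ignored at every admissible iteration.
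\end{theorem}
\textbf{Proof Sketch.} In most classes one view leaves the polynomial part of $\sigma$ well before the other. Afterwards the error $\lambda-\varphi$ changes sign once, from positive to negative, up to a window of width $O(\nu)$. When its $\lambda$-weighted mean vanishes, its $\lambda^8$-weighted mean is therefore negative.

\begin{theorem}\label{thm:pos}
There is a constant $C_1$, depending only on $L,C_P,\delta_1,\delta_2,p_0$, with the following property. Suppose that Assumption~\ref{as} holds and $\Delta\le\nu/C_1$. Then with probability $1-O(1/k)$, at every admissible iteration $t\ge k\tau^{3/2}/\eta$:
\begin{enumerate}
\item (Accuracy is perfect): Every point in the support of the data distribution is classified correctly.
\item (All features are learned): Every $v_{y,\ell}$ is learned with margin $\Omega(1)$. For classes satisfying (R3a), the margin is $\Omega(\log k)$.
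\end{enumerate}
\end{theorem}
Since $\tau^{3/2}\le k^{0.03}$, this range of iterations is nonempty even for $\mu=0$.

\textbf{Proof Sketch.} Correlations between a neuron and the features of other classes stay small, so classes interact only through $R$. Each class is nearly stationary for most of the time. Lemma~\ref{lem:key} then makes its missing views grow, unless $R$ is almost zero on a long interval. We show that such an interval forces progress in a constant fraction of the classes, so it cannot last. Once $\Lc$ is nearly minimal, $R$ moves slowly and each class stays near its own optimum, where no view is missing.

The full proofs of both theorems are in Appendix~\ref{app:main}. The next two results are proved in Appendix~\ref{app:aux}.

\begin{corollary}[Threshold]\label{cor}
Consider the mirrored model of width $\nu$ under Assumption~\ref{as}, with $\pi\le k^{-1/4}$. There is a universal $C$ such that $\BetaD(\alpha,\alpha)$ Mixup satisfies the conclusion of Theorem~\ref{thm:pos} if $\alpha\ge C/\nu^2$, and that of Theorem~\ref{thm:neg} if $1\le\alpha\le1/(C\nu^2)$. Moreover, every $\D_\lambda$ with mass outside $\{0,1/2,1\}$ satisfies the conclusion of Theorem~\ref{thm:neg} for all small enough $\nu$.
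\end{corollary}

\begin{proposition}[Xavier Initialization]\label{prop:xav}
Let $d\ge\sigma_0^{-2}$. Theorem~\ref{thm:pos} also holds if we initialize from $\mathcal N(0,I_d/d)$ and first take one gradient step on $J_M$ of size $k\sigma_0/\sigma'(d^{-1/2})$.
\end{proposition}

\begin{remark}
\citet{cwwg} call a feature learned when $y$ has the largest output on $x'$. Theorem~\ref{thm:pos} implies this. Theorem~\ref{thm:neg} says that the prediction on $x'$ is asymptotically uniform. It does not say which of the vanishing outputs is largest.
\end{remark}

\section{Conclusion}
We have shown that Mixup learns all views of multi-view data when the mixing weight varies less than the feature strengths do, and that this condition has the right order. Our results are asymptotic, and we report no experiments. It remains open to treat general mixing distributions at width $\Theta(k)$, and to follow unregularized training for arbitrary polynomial times, over which we do not control the cross-class correlations. The negative result relies on the polynomial part of the activation, and we do not know whether it has an analogue in practical architectures.

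\appendix
\section{Supporting Lemmas and Calculations}
All iterations below are admissible. Weight components orthogonal to the features never affect $g$, so we discard them. Put $h=\eta/k\le k^{-2}$ and call $th$ the \emph{time} of iteration $t$. For a sequence $X^{(t)}$ we write $\dot X=(X^{(t+1)}-X^{(t)})/h$ and $\int X=h\sum_tX^{(t)}$. These are finite differences and sums; no limit is taken. Set
\[
H=k^{1/30},\qquad\xi=k^{-1/4},\qquad\gamma=k^{-3/2},\qquad\kappa=\rho^{5/4},\qquad\chi=k^{-1/200}\tau/H.
\]
Assumption~\ref{as} gives
\begin{equation}\label{eq:scales}
\begin{gathered}
\sigma'(\sigma_0)=\sigma_0/\tau,\qquad \sigma_0/\rho\le k^{-1/12}\le\chi\le k^{-1/200},\qquad \kappa H\le k^{-1/200}\sigma_0,\\
\kappa\le\chi\sigma'(\sigma_0),\qquad \gamma+(\pi+\sigma_0)/k=O(\kappa),\qquad m\xi+\gamma H/\sigma_0=O(k^{-1/5}).
\end{gathered}
\end{equation}

Let $N_y=\{i:y_i=y\}$ and $\E_y=\frac kN\sum_{i\in N_y}$, so that $\E_i=\frac1k\sum_y\E_y$. The \emph{diagonal} correlations are $a_{y,r,\ell}=\ip{w_{y,r}}{v_{y,\ell}}$. The \emph{off-diagonal} correlations are $\ip{w_{y,r}}{v_{s,\ell}}$ for $s\ne y$. We use the notation of Section~\ref{sec:lin} with
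\[
c_{y,\ell}=\sum_r(a_{y,r,\ell}-\xi)_+ ,
\]
and define
\[
G_y=\E_y[R(F)B]=-k\nabla_{c_y}\Lc,\qquad
\psi_{y,\ell}(a)=2\,\E_y\E_{j,\lambda}\Big[\big(\lambda-\varphi(\lambda,F,F_j)\big)\sum_p\lambda\beta_{\ell,p}\,\sigma'(\lambda\beta_{\ell,p}a)\Big].
\]
Note that $\psi_{y,\ell}(a)=O(\sigma'(a))$ and that $\psi_{y,\ell}(a)\to G_{y,\ell}$ as $a\to\infty$.

\subsection{Concentration Results}
\begin{lemma}\label{lem:set}
With probability $1-O(1/k)$ the following hold for all classes.
\begin{itemize}
\item[(S)] $|N_y|=(1+o(1))N/k$. Uniformly over $c$ and over functions $f_1,f_2$ whose supremum and total variation are $O(1)$, the average $\E_y[f_1(\beta_{\ell,p})f_2(\ip cB)]$ is within $o(1)$ of its population value.
\item[(I1)] Initially, off-diagonal correlations are $O(\sigma_0\sqrt{\log k})$, and diagonal ones are at most $\rho$ in absolute value.
\item[(I2)] For each neuron, $X_s=1+\max_\ell|\ip{w^{(0)}_{y,r}}{v_{s,\ell}}|/\sigma_0$ satisfies $\frac1k\sum_{s\ne y}X_s^7=O(1)$.
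\item[(I3)] $\max_ra^{(0)}_{y,r,\ell}\ge\sigma_0\sqrt{\log m}$ for each $\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
The class sizes follow from a Chernoff bound. For $n$ samples and a family of sets of VC dimension $D$, the largest deviation of an empirical frequency exceeds $u$ with probability at most $8(n+1)^De^{-nu^2/32}$ \citep[Chapters 12--13]{dgl}. Apply this to intersections of two halfspaces, with $n=\omega(\log k)$, and write $f_1,f_2$ as integrals of threshold functions. This gives (S).

The initial correlations are i.i.d.\ Gaussians, so (I1) is a union bound. Property (I2) is Hoeffding's inequality after truncating $X_s$ at $O(\sqrt{\log k})$. Property (I3) fails for a given view with probability at most $\exp(-\Omega(\sqrt{m/\log m}))=k^{-\omega(1)}$.
\end{proof}
From now on we assume these events and the bounds on $\pi$.

\subsection{Gradient Calculations}
\begin{lemma}[Reduced Dynamics]\label{lem:red}
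The following hold for every $\D_\lambda$.
\begin{itemize}
\item[(a)] Each off-diagonal correlation $b$ satisfies $|b^{(t)}|\le|b^{(0)}|+\sigma_0$. Each diagonal correlation $a$ satisfies $-1\le a\le O(\min\{H,1/\mu\})$.
\item[(b)] $J_M=\Lc(c)+O(k^{-1/5})$. If $x'$ is a class $y$ point in which only the views in a set $S$ are kept, then $g^y(x')=\sum_{\ell\in S}c_{y,\ell}B_\ell+O(k^{-1/5})$, and $g^s(x')=O(k^{-1/5})$ for $s\ne y$.
\item[(c)] The correlation $a=a_{y,r,\ell}$ satisfies
\begin{align}
\dot a+\mu a&=O(\sigma_0)&&\text{if }a\le\sigma_0,\label{eq:tiny}\\
\dot a+\mu a&=\psi_{y,\ell}(a)+\sigma'(a)\,O\Big(\chi+\frac{\pi\sigma_0}{\min\{a,\rho\}}\Big)&&\text{if }a\ge\sigma_0,\label{eq:small}\\
\dot a+\mu a&=G_{y,\ell}+O(k^{-1/12})&&\text{if }a\ge\xi/2.\label{eq:big}
\end{align}
In particular $\dot a=O(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
We show that (a) at iteration $t$ implies (b), (c), and $\dot b+\mu b=O(\kappa)$ at iteration $t$. Since $h\sum_{t'<t}(1-h\mu)^{t'}\le\min\{H,1/\mu\}$, part (a) then follows by induction from (I1) and \eqref{eq:scales}. The lower bound on $a$ uses \eqref{eq:tiny}.

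\emph{Outputs.} A noise patch has inner product $O(\gamma H)$ with every neuron. At a position where both mixed points carry noise, $\sigma'=O((\gamma H/\rho)^7)=O(k^{-3})$. Together these positions contribute $O(mP\gamma Hk^{-3})=O(k^{-2})$ to an output. There are $O(1)$ other positions. At each of them, the input to a class $y$ neuron is its class $y$ signal part plus $O(\sigma_0\sqrt{\log k})$. Also $|\sigma(u)-u_+|\le\rho\le\xi$. So for $y_i\ne y_j$, up to an error $O(m\xi)$, the outputs on $z$ are $\lambda F_i$ for class $y_i$, $(1-\lambda)F_j$ for class $y_j$, and 0 for the other classes. The same computation applies to $x'$. Pairs with $y_i=y_j$ have mass $O(1/k)$, and both losses are $O(mH)$ on them. This proves (b).

\emph{Gradients.} Let $q^y=\lambda\Ind_{y_i=y}+(1-\lambda)\Ind_{y_j=y}$ and $w=w_{y,r}$. By the symmetry of $\D_\lambda$,
\begin{equation}\label{eq:grad}
\dot w+\mu w=2k\,\E_{i,j,\lambda}\Big[\big(q^y-\phi^y(g(z))\big)\sum_p\lambda\,\sigma'(\ip w{z^{(p)}})\,x_i^{(p)}\Big].
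\end{equation}
All outputs are nonnegative, so $\phi^y\le2/k$ when $y\notin\{y_i,y_j\}$. Hence $k\,\E|q^y-\phi^y|=O(1)$, and the noise patches of $x_i$ contribute $O(\gamma+P\gamma k^{-3})=O(\kappa)$ in each feature direction. It remains to consider the signal patches of $x_i$.

Take the direction $v_{s,\ell}$ with $s\ne y$, so that $i\in N_s$. Colliding pairs with $j\in N_y$ contribute $O(\pi/k)$. For all other pairs the input to the neuron is $O(\sigma_0\sqrt{\log k})$, so $\sigma'\le\sigma_0$. These contribute $O(\sigma_0/k)$, because either $j\in N_y$ or $|q^y-\phi^y|\le2/k$. Thus $\dot b+\mu b=O(\kappa)$.

Now take the direction $v_{y,\ell}$, so that $i\in N_y$. Colliding pairs with $j\in N_y$ again contribute $O(\kappa)$. If $a\le\sigma_0$, all other pairs have $\sigma'\le\sigma_0$, which gives \eqref{eq:tiny}. Let $a\ge\sigma_0$ and $\hat a=\min\{a,\rho\}$. Non-colliding pairs with $j\in N_y$ contribute $O(\sigma'(a)/k)$. For $j\notin N_y$ we have $q^y-\phi^y=\lambda-\varphi(\lambda,F_i,F_j)+O(k^{-1/5})$, and the input is $\lambda\beta_{\ell,p}a+e$. Here $e=O(\gamma H)$ if the pair does not collide, and $e=O(\sigma_0X_{y_j})$ if it does. Since $\sigma''(u)\le7\min\{u_+^6/\rho^7,1/\rho\}$,
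\[
|\sigma'(\lambda\beta_{\ell,p}a+e)-\sigma'(\lambda\beta_{\ell,p}a)|=\sigma'(a)\,O\big(|e|/\hat a+(|e|/\hat a)^7\big).
\]
Averaging and using (I2) gives
\[
\dot a+\mu a=\psi_{y,\ell}(a)+O(\kappa)+\sigma'(a)\,O(k^{-1/5}+\pi\sigma_0/\hat a).
\]
By \eqref{eq:scales} this implies \eqref{eq:small}. If $a\ge\xi/2$, then $\sigma'(\lambda\beta_{\ell,p}a)=1$ unless $\lambda=O(\rho/\xi)$. So $\psi_{y,\ell}(a)=G_{y,\ell}+O(k^{-1/4})$, and \eqref{eq:big} follows.
\end{proof}

We follow small correlations through the \emph{clock} $\zeta(a)=\int_{\min\{a,3\xi\}}^{3\xi}du/\sigma'(u)$, defined for $a>0$.

\begin{calculation}\label{calc}
For $\sigma_0\le a\le4\xi$ we have $\zeta(a)=\frac\tau6(\sigma_0/a)^6+O(1)$ and $a/\sigma'(a)=6\zeta(a)+O(1)$. The clock of a correlation $a=a_{y,r,\ell}$ in this range satisfies
\[
\dot\zeta=-\vartheta\Big[\frac{\psi_{y,\ell}(a)-\mu a}{\sigma'(a)}+O\Big(\chi+\frac{\pi\sigma_0}{\min\{a,\rho\}}\Big)\Big]
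\]
for some $\vartheta\in[0,1]$, with $\vartheta=1$ if $a<2\xi$.
\end{calculation}
\begin{proof}
The first two formulas follow by integration. They give $\mu a=O(\sigma'(a))$, so $\dot a=O(\sigma'(a))$. One step therefore changes $\sigma'(a)$ by a factor $1+O(h/\rho)=1+O(1/k)$. Now apply \eqref{eq:small}, with $\vartheta$ the fraction of the step that lies below $3\xi$.
\end{proof}

\subsection{Descent Inequalities}
Let $\hat J$ be the regularized objective and let $V^2=\frac1k\sum_{y,r,\ell}\dot a_{y,r,\ell}^2$. With $K=[0,m^2]^L$, define
\begin{gather*}
U(u)=2\,\E_{j,\lambda}\big[\log(e^{\lambda u}+e^{(1-\lambda)F_j}+k)-\lambda^2u\big],\\
\Lc_y(c')=\E_yU(\ip{c'}B),\qquad \Ec_y=\Lc_y(c_y)-\min_K\Lc_y .
\end{gather*}
Thus $\Lc_y$ is the loss of class $y$ with its mixing partners held fixed. Since $U'=-R$, it is convex and $O(1)$-smooth, with gradient $-G_y$ at $c_y$. A view is \emph{awake} if $\max_ra_{y,r,\ell}\ge2\xi$, and \emph{asleep} otherwise. Let $G_y^{\rm aw}$ be the restriction of $G_y$ to the awake views.

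\begin{lemma}\label{lem:desc}
Between iterations $t_1<t_2$ we have $\int V^2\le2(\hat J^{(t_1)}-\hat J^{(t_2)})=O(\log k)$. Whenever $c_y\in K$,
\begin{equation}\label{eq:class}
\dot\Ec_y\le-\tfrac12\|G_y^{\rm aw}\|^2+O(\sqrt m\,V+m^5\tau^{-2}).
\end{equation}
Hence, over a time interval of length $\theta$ on which $c_y\in K$,
\begin{equation}\label{eq:int}
\textstyle\int\|G_y^{\rm aw}\|^2=O\big(m^2+\sqrt{m\theta\log k}+m^5\tau^{-2}\theta\big).
\end{equation}
\end{lemma}
\begin{proof}
We have $\sum_p\|z^{(p)}\|=O(\sqrt k)$ and $\sum_p\|z^{(p)}\|^2=O(1)$, and different outputs use disjoint weights. So $\hat J$ is $O(mk+1/\rho)$-smooth. By the choice of $\eta$, each step decreases $\hat J$ by at least $\frac\eta2\|\nabla\hat J\|^2\ge\frac h2V^2$. Also $0\le\hat J\le\hat J^{(0)}\le\log k+1$.

By \eqref{eq:big}, $\dot c_{y,\ell}=\sum_r\vartheta_r(G_{y,\ell}+e_r)$ with $\vartheta_r\in[0,1]$ and $e_r=O(m^2/\tau)$. If the view is awake, then some $\vartheta_r$ equals 1. Using $-G(G+e)\le-G^2/2+e^2/2$ and smoothness, the update of $c_y$ changes $\Lc_y(c_y)$ by at most
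\[
h\big(-\tfrac12\|G_y^{\rm aw}\|^2+O(m^5\tau^{-2}+m^2h)\big).
\]
The update of the $F_j$ changes $U$ uniformly by at most $2h\,\E_j|\dot F_j|=O(h\sqrt m\,V)$. This proves \eqref{eq:class}. Finally, \eqref{eq:int} follows from $0\le\Ec_y=O(m^2)$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs of Main Results}\label{app:main}
Claims are proved where they are needed, and their proofs end with $\blacksquare$.

\subsection{Proof of Theorem~\ref{thm:neg}}
\begin{proof}
Part I shows that in most classes one view wakes while the other still has a large clock. Part II shows that this clock stays large. Since $\pi\le\chi$, the error term in Calculation~\ref{calc} is $O(\chi)$.

\medskip\noindent\underline{\textbf{Part I.}}
The separation at initialization is obtained as in \citet{az} and \citet{cwwg}. For a class $y$, let
\[
M_\ell=\max_ra^{(0)}_{y,r,\ell},\qquad D_\ell=2\,\E[\lambda^9]\,\E_y[\beta_\ell^8]=\Theta(1),\qquad T_\ell=\frac{\tau(\sigma_0/M_\ell)^6}{6D_\ell}.
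\]
Call the class \emph{typical} if $M_1,M_2\in[\sigma_0\sqrt{\log m},2\sigma_0\sqrt{\log m}]$ and $T_1,T_2$ differ by a factor of at least $1+\log^{-2}m$. The maximum of $m$ independent standard Gaussians falls in a given interval of length $u$ with probability $O(u\sqrt{\log m})$ \citep[Theorem 3]{cck}. Conditioning on the data and on $M_2$ shows that a class is atypical with probability $O(1/\log m)$. Given the data, classes are independent. By Hoeffding's inequality, $(1-o(1))k$ classes are typical with probability $1-O(1/k)$. In each of them, label the views so that $T_1<T_2$.

\begin{claim}\label{cl:first}
In a typical class view 1 wakes, and up to that iteration every positive view 2 correlation has clock $\Omega(\tau/\log^5m)$.
\end{claim}
\begin{subproof}
While both views are asleep, $\varphi=O(1/k)$. So $\psi_{y,\ell}(a)/\sigma'(a)$ is $\Omega(1)$ for all $a>0$, and equals $D_\ell+O(1/k)$ for $a\le\rho/2$. The leading view 1 clock starts at $\Theta(\tau/\log^3m)$, so its weight decay term is $O(\log^{-3}m)$. By Calculation~\ref{calc}, view 1 wakes by time $T_1+O(\tau/\log^6m)$.

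A view 2 clock with $a\in[\sigma_0,\rho/2]$ decreases at rate at most $D_2+O(\chi)$. A correlation entering this range from below has clock at least $\tau/7$. So all view 2 clocks stay above $D_2(T_2-T_1)-O(\tau/\log^6m)=\Omega(\tau/\log^5m)$.
\end{subproof}

\noindent\underline{\textbf{Part II.}}
Let $\tau_0=\tau/\log^6m$. We prove by induction on $t$, for all typical classes together, that every view 2 clock stays at least $\tau_0$. This gives $c_{y,2}=0$, and the theorem then follows from Lemma~\ref{lem:red}(b).

Under the induction hypothesis view 1 stays awake once it wakes, because $G_{y,1}=\Omega(1)$ whenever $\max_ra_{y,r,1}\le4\xi$. If a view 2 clock falls below $\tau_0$, consider its last descent from $2\tau_0$. By Claim~\ref{cl:first}, view 1 is awake throughout this descent. It suffices to show that the clock loses only $o(\tau_0)$ during it. On the descent,
\begin{equation}\label{eq:slow}
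\dot\zeta\ge-D+5\mu\zeta-O(\chi),\qquad D=2\,\E_y\E_{j,\lambda}[(\lambda-\varphi)\lambda^8\beta_2^8].
\end{equation}

\emph{ERM.} Here $R\ge0$, so $D\le CG_{y,1}$ for a constant $C$. The maximum $M=\max_ra_{y,r,1}$ obeys \eqref{eq:big}. If $M\ge5\log k$ then $G_{y,1}=O(1/k)$. Since $k^{-1/12}H=o(1)$, it follows that $M=O(\log k)$. Hence
\[
\dot\zeta+C\dot M\ge4\mu\tau_0-O(\chi).
\]
If $\mu\ge1/H$, the right side is positive. Otherwise the total time is at most $H$, and $\chi H=o(\tau_0)$. In both cases the clock loses $o(\tau_0)$.

\emph{Mixup with $\Delta_-\ge C_0\nu$.} Taking $C_0$ large makes $\nu$ small. We will use the identity
\begin{equation}\label{eq:vk}
\varkappa:=\E\max\{\lambda,1-\lambda\}-2\,\E\lambda^2=\E\big[\min\{\lambda,1-\lambda\}\,|2\lambda-1|\big],
\end{equation}
which shows that $\varkappa>0$ exactly when $\D_\lambda$ has mass outside $\{0,1/2,1\}$.

\begin{claim}\label{cl:neg}
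Let $c^*=2(1+2\nu)\log k$. Every typical class satisfies $c_{y,1}\le c^*+1$ and $D\le|G_{y,1}|-3^{-6}\Delta_-$.
\end{claim}
\begin{subproof}
Suppose the first bound holds at iteration $t$ for all typical classes, and that $c_{y,1}\ge c^*$. Let $\beta$ and $\beta'$ be the view 1 coefficients of a class $y$ point and of a partner from a typical class. Other partners have mass $o(1)$. If $\lambda\beta>(1-\lambda)\beta'+\log^{-1/2}k$, then $\lambda F-(1-\lambda)F_j\to\infty$ and $\lambda F\ge(1-\nu)(1+2\nu)\log k$. So $\varphi=1-o(1)$ in this case. By (S) we may treat $\beta,\beta'$ as independent uniform variables, at a cost of $o(1)$. Symmetry and Jensen's inequality then give
\[
G_{y,1}\le2\,\E\lambda^2-\E\max\{\lambda\beta,(1-\lambda)\beta'\}+o(1)\le-\varkappa+o(1).
\]
By \eqref{eq:big}, $c_{y,1}$ does not increase. One step changes $c_{y,1}$ by $o(1)$, so the first bound follows by induction.

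Let $\lambda_0=\min\{1,\log k/c_{y,1}\}\ge1/2-\nu-o(1)$, and consider a partner from a typical class. If $\lambda\le\lambda_0-10\nu$, then $\lambda F\le(1-\nu)\log k$, so $\varphi=o(1)$. If $\lambda\ge\lambda_0+10\nu$, then $\lambda F\ge(1+\nu)\log k$ and $(1-\lambda)F_j\le\log k+O(1)$, so $\varphi=1-o(1)$. In both cases, up to $o(1)$, the error $\lambda-\varphi$ has the sign of $\lambda_0-\lambda$ and size at least $\lambda(1-\lambda)$. Also $|\lambda^7-\lambda_0^7|\ge3^{-6}|\lambda-\lambda_0|$. Therefore
\begin{align*}
D-\lambda_0^7G_{y,1}&=2\,\E_y\E_{j,\lambda}\big[(\lambda-\varphi)\lambda(\lambda^7-\lambda_0^7)\big]+O(\nu)\\
&\le-2\cdot3^{-6}\,\E\big[\lambda^2(1-\lambda)^2|\lambda-\lambda_0|\big]+O(\nu)+o(1),
\end{align*}
with universal constants in $O(\nu)$. By symmetry of $\D_\lambda$, the last expectation is at least $\Delta_-$. Taking $C_0$ large proves the second bound.
\end{subproof}

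By Claim~\ref{cl:neg} and \eqref{eq:slow}, $\dot\zeta\ge\Omega(1)-O(G_{y,1}^2)$. By \eqref{eq:int}, over a time interval of length $\theta$ the clock changes by at least $\Omega(\theta)-O(m^2+\sqrt{m\theta\log k})\ge-O(m^2)$. Since $m^2=o(\tau_0)$, the induction is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}
\begin{proof}
Part I bounds the weights and identifies when a missing view receives a positive gradient. Part II shows that all views wake and then stay learned. We first choose a small constant $\epsilon$ and then a large constant $C_1$. Both depend only on $L,C_P,\delta_1,\delta_2,p_0$. We will use that
\begin{equation}\label{eq:Rbar}
\big|R(u)-\big(\tfrac12-\E_{j,\lambda}\varphi(\lambda,u,F_j)\big)\big|\le2\Delta .
\end{equation}

\noindent\underline{\textbf{Part I.}}
\begin{claim}\label{cl:bound}
At all iterations, $c_{y,\ell}\le m^2/2$ for all $y,\ell$, and $R(m^{1.8})\le-1/4$.
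\end{claim}
\begin{subproof}
We first show that there is a constant $C$, depending on $\D_\lambda$, such that
\begin{equation}\label{eq:rad}
\E_iF_i\ge C\log k\quad\Longrightarrow\quad\E_i[R(F_i)F_i]\le1/k.
\end{equation}
Suppose $\varkappa>0$ in \eqref{eq:vk}. Bound the logarithm in $\Lc$ below by $\lambda F_i$ if $\lambda\ge1/2$, and by $(1-\lambda)F_j$ otherwise. This gives $\Lc(c)\ge\varkappa\,\E_iF_i$. By convexity $\E_i[R(F_i)F_i]\le\Lc(0)-\Lc(c)$, and \eqref{eq:rad} follows.

Otherwise $\lambda\in\{0,1/2,1\}$, and $\Prob(\lambda=1/2)\ge1/2$. Write $\varphi=\varphi(\lambda,F_i,F_j)$ and $\varphi'=\varphi(1-\lambda,F_j,F_i)$. Then $\E_i[R(F_i)F_i]$ is the mean of
\[
\lambda(\lambda-\varphi)F_i+(1-\lambda)(1-\lambda-\varphi')F_j .
\]
Let $p$ be the fraction of points with $F_i\le6\log k$. Given $\lambda\in\{0,1\}$, the mean is at most $6p\log k+1/k$. For $\lambda=1/2$ the expression equals
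\[
\tfrac14(1-\varphi-\varphi')(F_i+F_j)-\tfrac14(\varphi-\varphi')(F_i-F_j).
\]
The first term has mean at most $3p\log k+1/k$. The subtracted term is nonnegative, and it is at least $F_i/16$ when $F_j\le6\log k$ and $F_i\ge12\log k$. Altogether
\[
\E_i[R(F_i)F_i]\le1/k+p\big(6\log k-(\E_iF_i-12\log k)/32\big),
\]
which again gives \eqref{eq:rad}.

Now assume that $c\in K^k$ up to iteration $t$, and let $Q=\frac1{2k}\sum_{y,r,\ell}(a_{y,r,\ell}-\xi)_+^2$. By \eqref{eq:big},
\[
\dot Q\le\E_i[R(F_i)F_i]-2\mu Q+O(m^2k^{-1/12}).
\]
Since $Q=O(m^2\,\E_iF_i)$, \eqref{eq:rad} applies once $Q$ exceeds a large multiple of $m^2\log k$. Above that level, the errors accumulate to $O(m^2k^{-1/12}H)=o(1)$. So $Q=O(m^2\log k)$, and $\E_iF_i=O(\sqrt{mQ})=O(m^{5/3})$.

By Markov's inequality, all but an $o(1)$ fraction of points have $F_j\le m^{1.8}/10$. For these points and $\lambda\ge1/4$, we have $\varphi(\lambda,m^{1.8},F_j)=1-o(1)$. By \eqref{eq:Rbar}, $R(m^{1.8})\le-1/2+6\Delta+o(1)\le-1/4$. If $c_{y,\ell}\ge m^{1.9}$, it follows that $G_{y,\ell}\le-\Omega(1)$, so $c_{y,\ell}$ does not increase. This closes the induction.
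\end{subproof}

We have $R(u)\ge1/2-o(1)$ for $u\le\frac12\log k$. So $I=\{u:|R(u)|\le\epsilon\}$ is a closed interval inside $[\frac12\log k,m^{1.8}]$, and it contains a zero $u^*$ of $R$. Let $u_0$ be its left endpoint. Call an iteration \emph{flat} if $(1+\nu/2)u_0\in I$. Define
\[
\Gamma_y=\max_{c'\in K}\ip{G_y}{c'-c_y},\qquad\text{so that}\qquad 0\le\Ec_y\le\Gamma_y\le\sqrt L\,m^2\|G_y\|.
\]

\begin{claim}\label{cl:flat}
At a flat iteration, at least $k/50$ classes satisfy both $\E_y|R(F)|\ge1/20$ and $\Gamma_y=\Omega(1)$.
\end{claim}
\begin{subproof}
Let $u_n=(1+n\nu/8)u_0\in I$ for $n=0,\dots,4$, and let $\tilde F_j=\max\{F_j,2\log k\}$. Consecutive $u_n$ have ratio at least $1+\nu/12$. The event $|\lambda-1/2|\le\nu/100$ has probability at least $1-100/C_1\ge1-\epsilon$. On this event,
\[
\varphi(\lambda,u,F_j)=\begin{cases}o(1)&\text{if }\tilde F_j\ge(1+\nu/12)u,\\ 1-o(1)&\text{if }u\ge(1+\nu/12)\tilde F_j.\end{cases}
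\]
Applying \eqref{eq:Rbar} at $u_0$ and at $u_4$ gives
\[
\Prob_j(\tilde F_j<u_1)\ge\tfrac12-O(\epsilon),\qquad\Prob_j(\tilde F_j\le u_3)\le\tfrac12+O(\epsilon).
\]
In particular $u_1>2\log k$. Call a point \emph{low} if $F_j<u_1$ and \emph{high} if $F_j>u_3$. Each kind has mass $1/2+O(\epsilon)$, and the remaining \emph{middle} points have mass $O(\epsilon)$.

If $i$ is high and $j$ is low, then $\E_\lambda\varphi(\lambda,F_i,F_j)\ge1-O(\epsilon)$. If both are high, then $\varphi(\lambda,F_i,F_j)+\varphi(1-\lambda,F_j,F_i)=1-o(1)$, so $\varphi$ has mean $1/2-o(1)$ over such pairs. By \eqref{eq:Rbar},
\[
\E_i[R(F_i)\Ind_{\rm high}]\le\tfrac14-\tfrac14-\tfrac18+O(\epsilon)\le-\tfrac1{10}.
\]
Since $|R|\le1$, at least $k/25$ classes have $\E_y[R(F)\Ind_{\rm high}]\le-1/20$. Let $y$ be one of them.

If $y$ satisfies (R3a), some multiple of the all-ones vector in $K$ gives every point the score $u^*$. Hence $\Gamma_y\ge\E_y[R(F)(u^*-F)]\ge\E_y[R(F)^2]=\Omega(1)$.

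Suppose instead that $y$ satisfies (R3b). If it has a low point, then (R3b) at $u_2$ and (S) show that its middle mass is at least $p_0/2$. For small $\epsilon$, at most $k/50$ classes have this property. If it has no low point, then $F\ge u_1$ and $R(F)\le\epsilon$ on the class. Scores within a class differ by a factor of at most $\delta_2/\delta_1$. Taking $c'=0$ gives
\[
\Gamma_y\ge-\E_y[R(F)F]\ge(1/20-2\epsilon\delta_2/\delta_1)\,u_1=\Omega(1).\qedhere
\]
\end{subproof}

\begin{claim}\label{cl:miss}
Let $\delta=\nu/C_1$. There is a constant $\Lambda>0$ with the following property. Suppose that $c_{y,\ell}\le\delta$ and $\ip{G_y}{c_y}\ge-\delta(1+\|c_y\|_1)$. Then for all $a>0$:
\begin{itemize}
\item[(i)] $\psi_{y,\ell}(a)\ge-\frac{\Lambda}{200L}\sigma'(a)$;
\item[(ii)] $\psi_{y,\ell}(a)\ge2\Lambda\sigma'(a)$ if $\E_y|R(F)|\ge\epsilon/10$.
\end{itemize}
The condition in (ii) holds whenever the iteration is not flat.
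\end{claim}
\begin{subproof}
In this proof, implied constants depend only on $L,C_P,\delta_1,\delta_2$. Let $Y=\sum_p\beta_{\ell,p}\sigma'(\beta_{\ell,p}a/2)=\Theta(\sigma'(a))$. We have
\[
|\sigma'(\lambda\beta_{\ell,p}a)-\sigma'(\beta_{\ell,p}a/2)|=O(|\lambda-\tfrac12|)\,\sigma'(a).
\]
For $\lambda\ge1/4$ this follows from $u\sigma''(u)\le7\sigma'(u)$, and for $\lambda<1/4$ it is immediate. So $\psi_{y,\ell}(a)=\E_y[R(F)Y]+O(\delta)\sigma'(a)$.

Let $c'$ be $c_y$ with entry $\ell$ set to zero, and let $F'=\ip{c'}B=F+O(\delta)$. Suppose first that $\|c'\|_1\ge1$. Since $R$ is Lipschitz, (S) and the hypothesis give $\E[R(F')F']\ge-O(\delta)\,\E F'$ under the population law. Apply Lemma~\ref{lem:key}, and return to the sample in the same way. This gives
\begin{equation}\label{eq:miss}
\psi_{y,\ell}(a)/\sigma'(a)\ge\Omega(\nu)\,\E_y|R(F)|-O(\delta).
\end{equation}
If $\|c'\|_1<1$, then $R(F)\ge1/2-o(1)$ on the class. In that case \eqref{eq:miss} and the condition in (ii) both hold directly. Parts (i) and (ii) follow by taking $\Lambda$ to be a small multiple of $\epsilon\nu$ and then $C_1$ large.

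Finally, suppose that $\|c'\|_1\ge1$ and $\E_y|R(F)|<\epsilon/10$. Then $\E|R(F')|\le\epsilon/5$, so $\Prob(F'\in I)\ge4/5$. By (R2), $I$ is not contained in $[u_0,(1+\nu)u_0]$. So the iteration is flat.
\end{subproof}

\noindent\underline{\textbf{Part II.}}
Let $\tau_1=\tau/\log^3m$. Call a class \emph{settled} if $\|G_y^{\rm aw}\|\le m^{-12}$. Call it \emph{complete} if it is settled and all its views are awake. A complete class has $\Gamma_y=O(m^{-10})$.

\begin{claim}\label{cl:wake}
Up to time $\tau^{3/2}$, each class is incomplete for a total time $O(\tau_1)$.
\end{claim}
\begin{subproof}
By \eqref{eq:int}, each class is unsettled for a total time $O(m^{25}\tau^{3/4})=O(\tau_1)$. Let
\[
Z_y=\sum_\ell\zeta\big(\max_ra_{y,r,\ell}\big),
\]
which is initially $O(\tau_1)$ by (I3). We argue up to the first iteration at which some $Z_y$ exceeds $\tau/\log m$. Before it, the largest correlation $a$ of each view is $\Omega(\sigma_0\log^{1/6}m)$. If $a<4\xi$, Calculation~\ref{calc} shows that the view contributes at most $-\vartheta[\psi_{y,\ell}(a)/\sigma'(a)-o(1)]$ to $\dot Z_y$. If $a\ge4\xi$, it contributes 0. In particular $\dot Z_y\le O(1)$.

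In a settled class, $\ip{G_y}{c_y}\ge-m^{-12}\|c_y\|_1-O(m\xi)$. So Claim~\ref{cl:miss} applies to every view with $a<4\xi$. A settled class therefore has $\dot Z_y\le\Lambda/100$. If in addition the iteration is not flat, or $\E_y|R(F)|\ge\epsilon/10$, then
\begin{equation}\label{eq:Z}
\dot Z_y\le-\Lambda\,\Ind\{\text{some view of $y$ is asleep}\}.
\end{equation}
At a flat iteration, each class given by Claim~\ref{cl:flat} is incomplete. So it is either unsettled or has $\dot Z_y\le-\Lambda$. Hence at every iteration
\[
\frac1k\sum_y\dot Z_y\le-\frac\Lambda{100}\,\Ind\{\text{flat}\}+O(\text{fraction of unsettled classes}).
\]
Since $Z_y\ge0$, summing shows that the total flat time is $O(\tau_1)$. For each class, \eqref{eq:Z} thus holds outside a total time $O(\tau_1)$. It follows that $Z_y=O(\tau_1)$, so the level $\tau/\log m$ is never reached. It also follows that each class has a sleeping view for a total time $O(\tau_1)$.
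\end{subproof}

\begin{claim}\label{cl:late}
There is an iteration $t_1$, at time at most $\tau^{3/2}/2$, from which on no iteration is flat and $\int V^2=O(m^{-10})$.
\end{claim}
\begin{subproof}
By Claim~\ref{cl:wake}, at some such $t_1$ the fraction of incomplete classes is $O(\tau^{-1/2})$. Then $\bar\Gamma=\frac1k\sum_y\Gamma_y=O(m^{-10})$. Let $\Lc^*=\min_{K^k}\Lc$. By convexity, $\Lc(c)-\Lc^*\le\bar\Gamma$.

Lemma~\ref{lem:red} and Claim~\ref{cl:bound} give $\hat J=\Lc(c)+O(m^5/\tau)$ at all iterations. Since $\hat J$ is nonincreasing, $\Lc(c)-\Lc^*=O(m^{-10})$ from $t_1$ on. Lemma~\ref{lem:desc} then gives the bound on $\int V^2$.

Consider the segment from $c$ to the maximizers defining the $\Gamma_y$, parameterized by $[0,1]$. Along it, $\Lc$ has initial slope $-\bar\Gamma$, where $\bar\Gamma=O(m^2)$, and second derivative $O(m^4)$. So $\bar\Gamma^2=O(m^4)(\Lc(c)-\Lc^*)=o(1)$ from $t_1$ on. By Claim~\ref{cl:flat}, none of these iterations is flat.
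\end{subproof}

\begin{claim}\label{cl:stay}
From time $\tau^{3/2}$ on, every class satisfies $\Ec_y\le2/m$ and $\min_\ell c_{y,\ell}>\delta$.
\end{claim}
\begin{subproof}
We first show that, for $t\ge t_1$, the first bound implies the second. By Claim~\ref{cl:bound}, adding a standard basis vector or the vector $-c_y/(1+\|c_y\|_1)$ to $c_y$ keeps it in $K$. Since $\Lc_y$ is $O(1)$-smooth, $\Ec_y\le2/m$ implies
\[
G_{y,\ell}\le O(m^{-1/2}),\qquad\ip{G_y}{c_y}\ge-O(m^{-1/2})(1+\|c_y\|_1).
\]
If $c_{y,\ell}\le\delta$, then Claim~\ref{cl:miss}(ii) with $a\to\infty$ gives $G_{y,\ell}\ge2\Lambda$, a contradiction. So $\min_\ell c_{y,\ell}>\delta$, and in particular all views are awake.

By Claim~\ref{cl:wake}, class $y$ is complete at some iteration after $t_1$ and before time $\tau^{3/2}$. There $\Ec_y=O(m^{-10})$. As long as $\Ec_y\le2/m$, we have $\|G_y^{\rm aw}\|=\|G_y\|\ge\Ec_y/(\sqrt Lm^2)$. So \eqref{eq:class} and the AM--GM inequality give
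\[
\dot\Ec_y\le-\frac{\Ec_y^2}{2Lm^4}+m^{-7}+O(m^8V^2).
\]
The first two terms have a negative sum when $\Ec_y\ge1/m$. By Claim~\ref{cl:late}, the last term contributes $O(m^{-2})$ in total. Hence $\Ec_y$ never exceeds $2/m$.
\end{subproof}

Claim~\ref{cl:stay} and Lemma~\ref{lem:red}(b) give perfect accuracy and margin $\Omega(1)$.

Finally, let $y$ satisfy (R3a), with $\sum_\ell B_\ell=S$. Since $R$ is 1-Lipschitz,
\[
\Ec_y\ge\E_y[U(F)-U(u^*)]\ge\tfrac12\E_y[R(F)^2].
\]
By (S), $F\in I\subseteq[u_0,(1+\nu/2)u_0]$ with population probability $1-o(1)$. Let $c_{\min}=\min_\ell c_{y,\ell}$ and $u'=u_0-c_{\min}S$. If $u'\ge u_0/2$, then $F-c_{\min}S\in[u',(1+\nu)u']$ with probability $1-o(1)$. This contradicts (R2), because $F-c_{\min}S$ is the score of a nonzero, nonnegative vector with a zero entry. So $c_{\min}S>u_0/2\ge\frac14\log k$, and the margin is $\Omega(\log k)$.
\end{proof}

\section{Proofs of Auxiliary Results}\label{app:aux}
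\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
Let $X=F/\E F\in[\delta_1/\delta_2,\delta_2/\delta_1]$, and write $R(F)=-f_0(X)$ with $f_0$ nondecreasing. Put $\theta=\nu\delta_1/(24\delta_2)$. For $u$ in the range above, (R2) gives $\Prob(|X-u|>\nu u/3)\ge1/4$. So $\E|X-u|\ge2\theta$. With $p_u=\Prob(X>u)$,
\[
\Cov(\Ind_{X>u},X)=p_u(1-p_u)\big(\E[X-u\mid X>u]+\E[u-X\mid X\le u]\big)\ge2\theta\,p_u(1-p_u).
\]
Integrate against $df_0(u)$. If $X'$ is an independent copy of $X$ and $\bar R=\E R(F)$, we obtain
\[
\Cov(f_0(X),X)\ge\theta\,\E|f_0(X)-f_0(X')|\ge\theta\big(\E|R(F)|-|\bar R|\big).
\]
Since $\bar R=\E[R(F)X]+\Cov(f_0(X),X)$, it follows that $\bar R+\theta|\bar R|\ge\theta\,\E|R(F)|-\delta$. As $\theta\le1/2$, for either sign of $\bar R$ this gives $\bar R\ge\frac\theta2\E|R(F)|-2\delta$. By (R1), $\E[R(F)Y]\ge\bar R\,\E Y$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
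\begin{proof}
The variance of $\BetaD(\alpha,\alpha)$ is $1/(8\alpha+4)$, so $\Delta=O(\alpha^{-1/2})$. For $\alpha\ge1$ the density is $O(\sqrt\alpha)$, so $|\lambda-1/2|=\Omega(\alpha^{-1/2})$ with probability at least $3/4$. By Chebyshev's inequality, $|\lambda-1/2|\le0.45$ with probability at least $1/2$. Hence $\Delta_-=\Omega(\alpha^{-1/2})$, and the two theorems give the first statement. For the second, mass outside $\{0,1/2,1\}$ means that $\Delta_->0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:xav}}
\begin{proof}
The proof of Theorem~\ref{thm:pos} uses the initialization only through (I1)--(I3), so we check these after the first step. Let $\sigma_1=d^{-1/2}\le\sigma_0$. Before the step, all correlations are $O(\sigma_1\sqrt{\log k})$, and (I2) and (I3) hold with $\sigma_1$ in place of $\sigma_0$. So $\phi^y\le2/k$ on all mixed points, and every value of $\sigma'$ in \eqref{eq:grad} is $O(\sigma'(\sigma_1)\log^{7/2}k)$. At positions where both points carry noise there is a further factor $\gamma^7$.

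By \eqref{eq:grad}, the step moves off-diagonal correlations by $O(\sigma_0k^{-1}\log^{7/2}k)$ and diagonal ones by $O(\sigma_0\log^{7/2}k)=o(\rho)$. This gives (I1) and (I2).

Now take the neuron with the largest initial correlation with $v_{y,\ell}$. By (I2), for all but $o(k)$ classes $s$, its correlations with the features of $s$ are $o(\sigma_1\sqrt{\log m})$. Partners from these classes, together with $\lambda\ge1/2$, contribute $\Omega(\sigma_0\log^{7/2}m)$ to its step in the direction $v_{y,\ell}$. Since $q^y-\phi^y\ge-2/k$, all other terms, including the noise patches, contribute at least $-o(\sigma_0)$. This gives (I3).
\end{proof}

\end{document}
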